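# A Proof of Entropy Maximization by Cyclic Outputs in Deletion Channels over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random string of length $n$ over $q$ letters passes through a deletion channel, and $m$ letters survive. We ask which output leaves the most uncertainty about the input when the alphabet is large. We prove that there is an absolute constant $q_0$ such that, for every $q\ge q_0$, every $m$, and all $n$ large enough in terms of $q$ and $m$, the posterior entropy is maximized exactly by the cyclic strings $12\cdots q\,12\cdots q\cdots$, up to a renaming of letters. The problem reduces to minimizing the autocorrelation coefficient of hidden word statistics, which is a ground-state problem for an interaction that is neither convex nor translation invariant. We solve it by combining an expansion over intervals, a localized interpolation argument and a harmonic measure estimate. We do not compute $q_0$, and we make no claim about small alphabets.

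## I. Introduction

An observer who sees $m$ letters of a secret string, in their original order but without their positions, learns something about the secret. How much is learned depends on the letters seen. Atashpendar, Mestel, Roscoe and Ryan [1] studied this dependence for a uniformly random binary secret of length $n$, with $m$ fixed and $n\to\infty$. They showed that the posterior entropy is then governed by an autocorrelation coefficient $\kappa^2(x)$ of the observed string $x$. They deduced that constant strings minimize the entropy, and conjectured that alternating strings minimize $\kappa^2$.

The coefficient $\kappa^2(x)$ adds up the entries of a fixed positive matrix $\mathcal M$ over all pairs of positions that carry equal letters. This matrix does not involve the alphabet, which suggests a question: *given many letters, how should they be arranged so that the output reveals as little as possible?*

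For $m\le q$ one simply avoids repetitions. The difficulty lies in outputs that are long compared with the alphabet. Row $i$ of $\mathcal M$ is a bell-shaped curve whose width is of order $\sqrt{i(m-i)/m}$. When $m\gg q^2$, a typical letter therefore interacts with many of its repetitions, and the interaction is concave at their natural spacing $q$. Moreover, many well-mixed arrangements of the middle of the string have almost the same autocorrelation. An asymptotic evaluation of $\kappa^2$ does not separate them.

### A. Results

Call $x$ *cyclic* if $x_i=x_j$ holds exactly when $i\equiv j\pmod q$. We prove that there is an absolute constant $q_0$ such that, for all $q\ge q_0$ and **all** $m$, the cyclic strings are the only minimizers of $\kappa^2$ (Theorem IV.7).

For such $q$, a uniform input and $n$ large enough in terms of $q$ and $m$, they are consequently the only maximizers of the posterior entropy $H_n$ (Theorem IV.9). In nats,

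$$
\max_x H_n(x)=n\ln q-\frac{m^2}{2n}\sum_{k=1}^{q-1}\int_0^1\Big(1-4p(1-p)\sin^2\frac{\pi k}{q}\Big)^{m-1}dp+O_{q,m}(n^{-3/2}). \tag{1}
$$

For fixed $q$ and $m\to\infty$, the coefficient of $-1/n$ is asymptotic to $m(q^2-1)/12$. The corresponding coefficient for a constant output is $m^2(q-1)/2$.

### B. Structure

Section II discusses earlier work, and Section III sets up the model and the analytic tools. A string that is not cyclic repeats some letter at a distance less than $q$. Section IV treats such a repetition in three different ways, according to whether the local width of $\mathcal M$ is much smaller than $q$, much larger, or in between. It then derives the entropy result. Section V lists open questions.

## II. Related Work

The extremal entropy problem originates in [2]. Exact maximizers are known when very few letters are deleted. For one deletion and any alphabet, Singhvi, Sabary, Bar-Lev and Yaakobi [4] showed that they are the strings with no two adjacent letters equal. For two deletions and a binary alphabet, Ma and Zhang [5] showed that they are the alternating strings.

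Our regime is the opposite one, in which almost all letters are deleted. The coefficient $\kappa^2$ comes from the variance formula of Flajolet, Szpankowski and Vallée [3]. The closest result on its minimization is due to Janson and Szpankowski [6]. They bound the leading variance term from below for every pattern, and show that the binary alternating pattern meets the bound up to a constant factor. We know of no earlier determination of the exact minimizers, for all lengths, over a nonbinary alphabet. The leakage of typical outputs is studied in [7], [8]. Cyclic strings are also known to maximize a different quantity, the number of distinct subsequences [9].

Our methods draw on three sources.

- Evenly spaced configurations minimize convex repulsive interactions on a line, as in Hubbard's work [10]. Lemma IV.1 is a form of this principle.
- For translation-invariant Gaussian interactions, the optimality of equal spacing is due to Ventevogel and Nijboer [11], and is part of the universal optimality theory of Cohn and Kumar [12]. Lemma IV.4 applies the Hermite interpolation of [12] in the frequency variable. We express it through a pure death chain, in the spirit of Diaconis and Miclo [13].
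- Lemma IV.3 adapts the estimates on subarcs of Borwein and Erdélyi [14], which are familiar from trace reconstruction [15], [16].

The translation-invariant results do not apply to $\mathcal M$ directly, because replacing $\mathcal M$ by a Gaussian causes errors that can be far larger than the differences to be detected. Lemma IV.5 is designed to overcome this.

## III. Framework

### A. Embeddings, Entropy and Autocorrelation

*Notation.* The alphabet $\Sigma$ has $q$ letters, $[m]=\{1,\dots,m\}$, and $[[\cdot]]$ is the indicator of a statement. We put $\theta=2\pi/q$ and $\Lambda=\ln^3q$. The letters $c,C$ denote positive absolute constants whose values may change.

In Lemmas IV.2–IV.6 we assume that $q$ exceeds a suitable absolute constant and that $m>q$. There, asymptotic notation refers to $q\to\infty$ and is uniform in $m$ and all other parameters. A quantity is *negligible* if its absolute value is at most $\exp(-q^c)$.

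*Entropy.* Let $\omega_x(y)$ be the number of embeddings of $x\in\Sigma^m$ as a subsequence of $y\in\Sigma^n$. For a uniform input, the posterior probability of $y$ given the output $x$ is $\omega_x(y)/\big(\binom nm q^{n-m}\big)$. We write $H_n(x)$ for the Shannon entropy of this distribution, in nats.

*Autocorrelation.* As in [1], let

$$
\kappa^2(x)=\sum_{i,j\in[m]}\mathcal M_{ij}[[x_i=x_j]],\qquad \mathcal M_{ij}=\binom{i+j-2}{i-1}\binom{2m-i-j}{m-i}.
$$

*Clashes.* A *clash* of $x$ is a pair $(i,j)$ with $0<j-i<q$ and $x_i=x_j$. A string is cyclic if and only if it has no clash.

Put $\tau(t)=t(m-t)/m$. On $[0,m]$ this function is $1$-Lipschitz and lies between $\frac12\min(t,m-t)$ and $\min(t,m-t)$. The *depth* of a clash $(i,j)$ is $\tau((i+j-1)/2)$. The clash is *shallow* if its depth is below $q^2/\Lambda$, *deep* if its depth exceeds $\Lambda q^2$, and *intermediate* otherwise. Reversing the string preserves depths and $\kappa^2$.

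### B. Building Blocks from Bernstein Polynomials

*Integral form.* For $i\in[m]$ and $t\in[0,m]$ let

$$
b_i(t)=\binom{m-1}{i-1}(t/m)^{i-1}(1-t/m)^{m-i},
$$

and set $b_0=b_{m+1}=0$. Then $\sum_ib_i=1$, and $\int_0^m b_i=1$ for $i\in[m]$. In integrals over the real line we extend these functions by zero. The beta integral gives

$$
K_{ij}:=\int b_ib_j=\mathcal M_{ij}\Big/\binom{2m-1}{m}. \tag{2}
$$

For $a\in\Sigma$ put $f_a=\sum_i([[x_i=a]]-1/q)\,b_i$, and let

$$
Q_x=\sum_af_a^2=\sum_{i,j}b_ib_j[[x_i=x_j]]-\frac1q .
$$

We write $f_a^*$ and $Q_*$ for these functions when the string is cyclic. Each $qf_a^*$ is then a linear combination, with coefficients of modulus one, of the functions

$$
F_k(t)=\big(1+(e^{\mathrm ik\theta}-1)t/m\big)^{m-1},\qquad k\not\equiv0\pmod q.
$$

We have

$$
Q_*=\frac1q\sum_{k=1}^{q-1}|F_k|^2,\qquad |F_k(t)|^2=\Big(1-\frac{4\tau(t)}m\sin^2\frac{\pi k}q\Big)^{m-1}. \tag{3}
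$$

For $m\ge2$ and $|k|\le q/2$ it follows that

$$
|F_k(t)|^2\le e^{-8k^2\tau(t)/q^2},\qquad Q_*(t)\le e^{-8\tau(t)/q^2}. \tag{4}
$$

*Differences and tails.* For $0\le r\le m$ let $\beta_r(t)=\binom mr(t/m)^r(1-t/m)^{m-r}$. Then

$$
\beta_r'(t)=b_r(t)-b_{r+1}(t)=\beta_r(t)\,\frac{r-t}{\tau(t)}. \tag{5}
$$

Bernstein's inequality for the binomial distribution and the Lipschitz property of $\tau$ give, for $u>0$,

$$
\sum_{|i-t|\ge u}b_i(t)\le C\exp\Big(\frac{-cu^2}{\tau(t)+u}\Big),\qquad
|\beta_r'(t)|\le C\exp\Big(\frac{-c(t-r)^2}{\tau(r)+|t-r|+1}\Big). \tag{6}
$$

*The two-constants theorem.* Let $F$ be a polynomial with $|F|\le B_2$ on the boundary of a disc or half-disc. Suppose that $|F|\le B_1\le B_2$ on a boundary arc whose harmonic measure, seen from an interior point $z$, is $h$. Then $|F(z)|\le B_1^hB_2^{1-h}$.

## IV. Maximizing Entropy through the Autocorrelation

For a real symmetric $m\times m$ matrix $R$, define the *excess* of $x$ over a cyclic string by

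$$
\Delta_R(x)=\sum_{i,j}R_{ij}\big([[x_i=x_j]]-[[i\equiv j\bmod q]]\big).
$$

By (2), our aim is to show that $\Delta_K(x)=\int(Q_x-Q_*)$ is positive whenever $x$ has a clash.

### A. Expansion over Intervals

Extend $R$ by zero outside $[m]^2$. For the interval $(r,s]$, where $0\le r<s\le m$, define

$$
\begin{aligned}
w_R(r,s)&=R_{r+1,s}-R_{r,s}-R_{r+1,s+1}+R_{r,s+1},\\
\delta_x(r,s)&=\sum_{i,j\in(r,s]}\big([[x_i=x_j]]-[[i\equiv j\bmod q]]\big).
\end{aligned}
$$

For a clash $(i,j)$, let $T_R(i,j)$ be the sum of $w_R(r,s)$ over the intervals of length at most $q$ that contain both $i$ and $j$.

**Lemma IV.1.** *We have $0\le\delta_x(r,s)\le(s-r)^2$, and $\delta_x(r,s)=0$ if $(r,s]$ contains no clash. Moreover,*

$$
\Delta_R(x)=\sum_{r<s}w_R(r,s)\delta_x(r,s)=2\sum_{\text{clashes}}T_R(i,j)+\sum_{s-r>q}w_R(r,s)\delta_x(r,s). \tag{7}
$$

*Proof.* The number of ordered pairs of equal letters in an interval is the sum of the squares of the letter counts. It is smallest when these counts differ by at most one, as they do in an interval without clashes. This proves the claims about $\delta_x$.

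For $i\le j$, telescoping gives $R_{ij}=\sum_{r<i,\,s\ge j}w_R(r,s)$, which yields the first equality. If $s-r\le q$, then $\delta_x(r,s)$ is twice the number of clashes in $(r,s]$, which yields the second. ∎

By (5), a matrix of the form $R_{ij}=\langle b_i,b_j\rangle$, for a symmetric bilinear form, has weights

$$
w_R(r,s)=-\langle\beta_r',\beta_s'\rangle. \tag{8}
$$

### B. Shallow Clashes

**Lemma IV.2.** *Let $(i,j)$ be a shallow clash. Then $w_K(r,s)>0$ for every interval of length at least $q/4$ that contains it, and $T_K(i,j)>0$.*

*Proof.* Put $l=s-r\ge q/4$ and $v=(r+s)/2$. By (5) and (8), $w_K(r,s)$ is a positive multiple of $l^2/4-\mathbb E(mB-v)^2$, where $B$ has the $\mathrm{Beta}(2v-1,\,2m-2v-1)$ distribution. We have

$$
|\mathbb E(mB)-v|=\frac{|2v-m|}{2m-2}\le\frac12,\qquad
\mathbb V(mB)=\frac{m^2(2v-1)(2m-2v-1)}{(2m-2)^2(2m-1)}\le\tau(v).
$$

Since $\tau(v)\le q^2/\Lambda+l$, the weight is positive. This also proves $T_K(i,j)>0$ when $j-i\ge q/4$.

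Suppose that $j-i<q/4$, and let $L=\lceil q/4\rceil$. The intervals with $i-L\le r<i$ and $j\le s<j+L$ all occur in $T_K(i,j)$. Their weights add up to

$$
K_{ij}-K_{i-L,j}-K_{i,j+L}+K_{i-L,j+L}. \tag{9}
$$

All other intervals in $T_K(i,j)$ are longer than $q/4$ and have positive weight.

For $i\le k<\min(m,i+q)$,

$$
\frac{K_{i,k+1}}{K_{i,k}}=\Big(1-\frac{k-i+1}{2k}\Big)\Big(1-\frac{k-i}{2m-i-k}\Big)\le e^{-c\Lambda(k-i)/q^2},
$$

because one of the two denominators is $O(q^2/\Lambda)$. Hence $K_{i,j+L}\le e^{-c\Lambda}K_{ij}$. By reversal, the same bound holds for $K_{i-L,j}$. Thus (9) is positive. ∎

### C. Deep Clashes

Far from the ends, $Q_*$ is exponentially small. We show that the first departure from a cyclic order costs more than all that could be saved afterwards.

**Lemma IV.3.** *Suppose that $x$ has a clash and that all its clashes are deep. Let $k$ be the minimum of $\min(j,m+1-i)$ over its clashes $(i,j)$. Then $k\ge\Lambda q^2$ and $\Delta_K(x)\ge e^{-k/q^2}$.*

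*Proof.* The bound on $k$ follows from the definition of depth. After reversing $x$ if necessary, some clash has $j=k$, and then $k\le(m+q)/2$. Neither the first $k-1$ letters nor the last $k-1$ letters contain a clash.

Let $x^*$ be the cyclic string that agrees with $x$ on the first $k-1$ letters, and put $a=x_k$. Write

$$
D=f_a-f_a^*=\sum_iU_ib_i,\qquad U_i\in\{-1,0,1\}.
$$

Here $U_i=0$ for $i<k$, $U_k=1$, and the negative coefficients lie in a single residue class modulo $q$.

If $t$ is within $k/2$ of either end, then $|Q_x(t)-Q_*(t)|\le Ce^{-ck}$ by (6). Elsewhere we use $Q_x\ge f_a^2\ge D^2/2-Q_*$. Together with (4), this gives

$$
\Delta_K(x)\ge\frac12\int_{k/2}^{m-k/2}D^2-q^2e^{-2k/q^2}-Cke^{-ck}. \tag{10}
$$

Let $p=(k-1)/(m-1)$ and $t_1=mp$. Let $B\le1$ be the maximum of $|D|$ on the real interval $|t-t_1|\le k/5$. Since $|D'|\le2$, the integral in (10) is at least $B^3/16$. It therefore suffices to prove that $B\ge e^{-k/(4q^2)}$.

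Fix a small absolute constant $\eta>0$. On the complex disc $|t-t_1|\le2\eta k/q$, the polynomial $D$ satisfies

$$
|D(t)|\le\big(|t/m|+|1-t/m|\big)^{m-1}\le\exp\frac{(\operatorname{Im}t)^2}{2\tau(\operatorname{Re}t)}\le e^{C\eta^2k/q^2}.
$$

The two-constants theorem on the upper and lower half-discs gives

$$
|D(t)|\le B^{c}\,e^{C\eta^2k/q^2}\qquad\text{for }|t-t_1|\le\eta k/q, \tag{11}
$$

where $c,C$ do not depend on $\eta$.

Now consider the polynomial

$$
\Phi(\zeta)=\sum_{i\ge k}U_ib_i(t_1)\zeta^{i-k}=\zeta^{1-k}(1-p+p\zeta)^{m-1}D\Big(\frac{t_1\zeta}{1-p+p\zeta}\Big).
$$

It is bounded by $1$ on the unit circle, and by the right side of (11) on the arc $|\arg\zeta|\le\eta/(2q)$. Seen from $\zeta_0=q^{-1/q}$, this arc has harmonic measure at least $c\eta/\ln q$.

The largest of the probabilities $b_i(t_1)$ is $b_k(t_1)\ge c/\sqrt k$. Since the negative coefficients are at least $q$ apart,

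$$
\Phi(\zeta_0)\ge b_k(t_1)\Big(1-\frac{\zeta_0}{1-\zeta_0^q}\Big)\ge\frac{c}{q\sqrt k}\ge\frac1k.
$$

A second use of the two-constants theorem now gives

$$
\ln(1/B)\le C\eta^2k/q^2+C\eta^{-1}\ln q\,\ln k.
$$

As $k\ge q^2\ln^3q$, the last term is $o(k/q^2)$. Choosing $\eta$ small enough completes the proof. ∎

### D. A Translation-Invariant Decomposition

For a function $F$ on $[-\pi,\pi]$, write $F^\vee(l)=\frac1{2\pi}\int_{-\pi}^\pi F(\xi)e^{-\mathrm il\xi}d\xi$. Put

$$
X(\xi)=2-2\cos\xi,\qquad S(\xi)=\frac{2-2\cos q\xi}{q^2X(\xi)},\qquad \mu=X(\theta).
$$

Then $0\le S\le1$, $S^\vee(l)=(q-|l|)_+/q^2$ and $16\le q^2\mu\le40$. Multiplication by $-X$ acts on Fourier coefficients as the second difference.

**Lemma IV.4.** *Let $\tau_0\ge q^2/20$ and $\varepsilon=e^{-\mu\tau_0}$. There are a probability density $\rho$ on $(0,\infty)$ and an even trigonometric polynomial $N$ of degree at most $q-2$ such that*

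$$
e^{-\tau_0X}=N+SG,\qquad G=\int_0^{\tau_0}\rho(y)e^{-(\tau_0-y)X}\,dy. \tag{12}
$$

*For an absolute constant $c_1>0$, the following hold.*

*(a) $N^\vee(q-k)\ge c_1\varepsilon(k^3-k)/q^4$ for $1\le k\le q$.*

*(b) $0\le N\le C(1+\mu\tau_0)\varepsilon$ on $[-\theta,\theta]$.*

*(c) $G\ge2c_1\varepsilon\,\mu/(\mu+X)$ everywhere.*

*(d) $G\le C(1+\mu\tau_0)^2\varepsilon\,\mu/(\mu+X)$ wherever $X\ge\mu-1/\tau_0$.*

*Proof.* For $1\le j\le q-1$ let $\mu_j=X(\lceil j/2\rceil\theta)$. Then $\mu_1=\mu_2=\mu$, $\mu_3\ge2\mu$ and $\mu_j\ge4j^2/q^2$. Put $\Pi_j=\prod_{l>j}(1-X/\mu_l)$. Comparing zeros and values at $\xi=0$ shows that $\Pi_0=S$. Also $\Pi_{q-1}=1$, and

$$
-X\Pi_j=\mu_j(\Pi_{j-1}-\Pi_j). \tag{13}
$$

Consider the chain that starts at $q-1$ and jumps from $j$ to $j-1$ at rate $\mu_j$. Let $p_j(y)$ be its distribution at time $y$. Its absorption time $\Theta$ has density $\rho=\mu p_1$. By (13), the function $N_y=\sum_{j\ge1}p_j(y)\Pi_j$ satisfies

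$$
\partial_yN_y=-XN_y-\rho(y)S,\qquad N_0=1.
$$

This gives (12) with $N=N_{\tau_0}$.

We claim that

$$
\mathbb P(\Theta>y)\le C(1+\mu y)e^{-\mu y}\quad(y\ge0),\qquad p_1(y)\ge ce^{-\mu y}\quad(y\ge q^2/40). \tag{14}
$$

For the first bound, condition on the total time $\Theta'$ spent in the states $j\ge3$, and use $\mathbb Ee^{\mu\Theta'}=\prod_{j\ge3}(1-\mu/\mu_j)^{-1}\le C$.

For the second, the expected time spent in the states $j>40$ is at most $q^2/160$. This time is therefore at most $q^2/80$ with probability at least $1/2$. Independently, each of the remaining holding times is at most $q^2/3200$ with probability bounded below. So the chain reaches state $1$ by time $q^2/40$ with probability at least $c$. It then stays there until time $y$ with probability at least $e^{-\mu y}$.

Since $0\le\Pi_j\le1$ on $[-\theta,\theta]$, (14) gives (b). Restricting the integral in (12) to $y\ge\tau_0-q^2/40$ gives (c). The bound $\rho(y)\le\mu\,\mathbb P(\Theta>y)$ gives

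$$
G\le C\mu(1+\mu\tau_0)\varepsilon\int_0^{\tau_0}e^{-y(X-\mu)}dy,
$$

which implies (d).

It remains to prove (a). For an integer $0\le u<q/2$, consider the polynomial

$$
\nu_u(z)=(1-z^q)\Big/\prod_{|k|\le u}(1-e^{\mathrm ik\theta}z).
$$

By the Gaussian binomial theorem, its coefficients are

$$
[z^l]\nu_u=\prod_{k=1}^{2u}\frac{\sin(\pi(l+k)/q)}{\sin(\pi k/q)}>0,\qquad 0\le l\le q-1-2u.
$$

For $j\le q-2$ and $z=e^{\mathrm i\xi}$, the function $\Pi_j$ is the product of a positive constant, a power of $z$, and $\nu_{\lfloor j/2\rfloor}\nu_{\lceil j/2\rceil}$. Hence every $\Pi_j^\vee$ is nonnegative, and $N^\vee\ge c\varepsilon\Pi_1^\vee$.

Solving (13) for $j=1$, starting from $\Pi_1^\vee(q)=\Pi_1^\vee(q-1)=0$, we find

$$
q^2\Pi_1^\vee(q-k)=k-\frac{\sin k\theta}{\sin\theta}=\sum_{l=0}^{k-1}\big(1-\cos((k-1-2l)\theta)\big).
$$

For $k\le q/2$ this is at least $c(k^3-k)/q^2$, because $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$. For $q/2<k\le q$ it is at least $k$. ∎

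### E. Intermediate Clashes

We now transfer Lemma IV.4 to a window of width $q^{3/2}$. Such a window is long compared with the period $q$, and short compared with the scale on which $\tau$ changes.

**Lemma IV.5.** *Let $t_0\in[0,m]$, and suppose that $\tau_0=\tau(t_0)$ lies in $[q^2/\Lambda^2,\Lambda^2q^2]$. Put*

$$
\varphi(t)=\exp\big(-(t-t_0)^2/(2q^3)\big),\qquad K^\varphi_{ij}=\int\varphi^2b_ib_j.
$$

*Then every string $x$ satisfies*

$$
\Delta_{K^\varphi}(x)\ge q^{-4}\exp\Big(-\frac{40\tau_0}{q^2}-\frac{q^2}{\tau_0}\Big)\sum_{\text{clashes }(i,j)}\varphi(i)^2-\exp(-q^c).
$$

*Proof.* We write $\doteq$ for equality up to a negligible additive error.

*Step 1: localization.* Let $J$ be the set of integers within $q^{1.51}$ of $t_0$. If $|r-t_0|\ge q^{1.51}/2$, then $\varphi(r)$ and $\|\varphi\beta_r'\|_2$ are at most $\exp(-|r-t_0|^c)$, the latter by (6). For each matrix used below, the terms of (7) that involve an endpoint outside $J$ therefore have a negligible sum. Only polynomially many terms remain, so negligible errors in their weights are harmless. From now on, $r<s$ lie in $J$ and $l=s-r$.

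Let $h(z)=(2\pi\tau_0)^{-1/2}e^{-z^2/(2\tau_0)}$. For complex $|z|\le q^{1.02}$, Stirling's and Taylor's formulas give

$$
\ln\beta_r(r+z)=-\tfrac12\ln(2\pi\tau(r))-\frac{z^2}{2\tau(r)}+O\Big(\frac1{\tau_0}+\frac{|z|^3}{\tau_0^2}\Big).
$$

We also have $\tau_0=q^{2+o(1)}$, $\tau(r+z)=\tau_0+O(q^{1.51})$ and $\varphi(r+z)=\varphi(r)(1+O(q^{-0.47}))$. By (5),

$$
(\varphi\beta_r')(r+z)=\varphi(r)\,h'(z)\big(1+O(q^{-0.44})\big)\qquad(|z|\le q^{1.02}). \tag{15}
$$

On the real set $|z|\ge q^{1.02}/2$, both $(\varphi\beta_r')(r+z)$ and $h'(z)$ have negligible $L^1$ and $L^2$ norms.

*Step 2: the case $\tau_0\le q^2/20$.* Let $g=h*h$, the Gaussian density of variance $2\tau_0$. By (8) and (15),

$$
w_{K^\varphi}(r,s)\doteq\varphi(r)\varphi(s)\frac{g(l)}{4\tau_0^2}\Big(l^2-2\tau_0+O\big(q^{-0.44}(l^2+2\tau_0)\big)\Big).
$$

The main term is $\varphi(r)\varphi(s)g''(l)$. For $l\ge2\sqrt{\tau_0}$, and in particular for $l\ge q$, the right side is at least $\varphi(r)\varphi(s)g(l)/(4\tau_0)$.

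A clash with $j-i=d$ lies in $l-d$ intervals of each length $l\in(d,q]$. If $d\ge2\sqrt{\tau_0}$, the preceding bound applies to all of them. Otherwise, comparing the sum with $\int_d^q(l-d)g''(l)\,dl$ gives

$$
T_{K^\varphi}(i,j)\doteq\varphi(i)^2\big(g(d)-g(q)+(q-d)g'(q)+o(g(0))\big).
$$

The bracket is at least $(e^{-1}-11e^{-5}-o(1))\,g(0)\ge g(0)/4$. In both cases, $T_{K^\varphi}(i,j)\ge\varphi(i)^2g(q)/(5\tau_0)$ up to a negligible error. The lemma follows from (7).

*Step 3: removing the low frequencies.* Suppose from now on that $\tau_0\ge q^2/20$, and take $\varepsilon,N,G,c_1$ from Lemma IV.4. The margin in that lemma is proportional to $\varepsilon$, which may be much smaller than the error in (15). We therefore remove the large part of $K^\varphi$ by positivity before making any approximation.

Choose an even cutoff $\psi:\mathbb R\to[0,1]$ that equals $1$ for $|\xi|\le\theta(1-2\Lambda^{-3})$, vanishes for $|\xi|\ge\theta(1-\Lambda^{-3})$, and satisfies

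$$
\|\psi^{(k)}\|_\infty\le(Cq\Lambda^3)^k\,k!^2\qquad(k\ge0). \tag{16}
$$

Rescaling the usual smooth step built from $e^{-1/u}$ gives such a function. Define

$$
\alpha=1-e^{\tau_0X}S\psi\,(G-c_1\varepsilon)\ \text{ on }\mathbb R,\qquad
G_1=(1-\psi)G+c_1\varepsilon\psi\ \text{ on }[-\pi,\pi].
$$

On $[-\pi,\pi]$ we have

$$
\sigma:=\alpha e^{-\tau_0X}=N+SG_1.
$$

Parts (b)–(d) of Lemma IV.4 show that $0\le\alpha\le1$ and

$$
c_1\varepsilon\,\frac{\mu}{\mu+X}\le G_1\le q^{o(1)}\varepsilon\,\frac\mu{\mu+X}.
$$

They also give $\sigma\le q^{o(1)}\varepsilon$ for $|\xi|\le\theta$. For $\theta\le|\xi|\le\pi$ we have $\sigma=e^{-\tau_0X}\le C\varepsilon e^{-cq^2\xi^2}$. Hence

$$
\int_{-\pi}^\pi G_1\le q^{-1+o(1)}\varepsilon,\qquad \int_{-\pi}^\pi(X+q^{-2})\,\sigma\le q^{-3+o(1)}\varepsilon. \tag{17}
$$

Write $\widehat F(\xi)=\int F(t)e^{\mathrm i\xi t}dt$, and define the real symmetric matrix

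$$
A_{ij}=\frac1{2\pi}\int_{\mathbb R}\alpha\;\widehat{\varphi b_i}\;\overline{\widehat{\varphi b_j}}.
$$

By Plancherel's identity,

$$
\Delta_{K^\varphi}(x)-\Delta_A(x)=\frac1{2\pi}\int_{\mathbb R}(1-\alpha)\sum_a\Big(|\widehat{\varphi f_a}|^2-|\widehat{\varphi f_a^*}|^2\Big).
$$

We claim that the terms with $f_a^*$ are negligible. It suffices to bound $\widehat{\varphi F_k}(\xi)$ for $0<|k|\le q/2$ and $|\xi|\le\theta(1-\Lambda^{-3})$. We may restrict the integral to $|t-t_0|\le q^{1.51}$.

If $|k|>q^{0.01}$, the claim follows from (4). Otherwise $F_k'/F_k=\mathrm ik\theta+O(q^{-1.98})$ for complex $|t|\le2m$. Shift the segment of integration by $\mathrm iq^{3/2}\operatorname{sign}k$. This increases $|\varphi|$ by a bounded factor, so the vertical sides are negligible. On the new segment, $|e^{\mathrm i\xi t}F_k(t)|\le C\exp(-q^{3/2}\theta\Lambda^{-3})$, which is also negligible. Thus

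$$
\Delta_{K^\varphi}(x)\ge\Delta_A(x)-\exp(-q^c). \tag{18}
$$

*Step 4: the weights of $A$.* Let $V_r=\widehat{\varphi\beta_r'}$ and $\xi_0=q^{-0.99}$. For $|\xi|\le\xi_0$, shift the segment $|t-r|\le q^{1.02}/2$ by $\mathrm i\tau_0\xi$. By (15), the vertical sides are negligible and

$$
V_r(\xi)\doteq\varphi(r)e^{\mathrm i\xi r}e^{-\tau_0\xi^2/2}\Big(-\mathrm i\xi+O\big(q^{-0.44}(|\xi|+q^{-1})\big)\Big).
$$

For $|\xi|>\xi_0$, a shift by $\mathrm i\tau_0\xi_0\operatorname{sign}\xi$ shows that $V_r(\xi)$ is uniformly negligible. Also $|V_r(\xi)|\le C/|\xi|$, since $\varphi\beta_r'$ has total variation at most $C$. So $\int_{|\xi|>\xi_0}|V_r|^2$ is negligible.

For $|\xi|\le\xi_0$, replacing $\xi^2$ by $X$ causes a relative error $O(q^{-1.9})$, also in the exponential. Therefore (8) and (17) give

$$
w_A(r,s)\doteq\varphi(r)\varphi(s)\big((-X\sigma)^\vee(l)+O(q^{-3.43}\varepsilon)\big). \tag{19}
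$$

We also need decay at long distances. Both $1-\alpha$ and $G-G_1$ are products of $\psi$ with entire functions bounded by $e^{C\Lambda^2}$ on the disc $|\xi|\le2\theta$. By (16), Cauchy's estimates and repeated integration by parts, their Fourier transforms at $y$ are at most

$$
\exp\Big(C\Lambda^2-c\sqrt{|y|/(q\Lambda^3)}\Big).
$$

This is negligible for $|y|\ge q^{1.1}/2$. So is $G^\vee(y)$, which by (12) is a mixture of transition probabilities of a rate-$2$ simple random walk at times at most $\tau_0$. Since $\varphi\beta_r'$ is concentrated within $q^{1.02}$ of $r$, we conclude that

$$
w_A(r,s),\quad G_1^\vee(l),\quad G_1^\vee(l\pm q)\quad\text{are negligible when }l>q^{1.1}. \tag{20}
$$

*Step 5: subtracting a sum of squares.* Put $\lambda=q^{-1.1}$, $\gamma=2\cosh\lambda-2$ and $E=\gamma/(\gamma+X)$. Then

$$
E^\vee(l)=\tanh(\lambda/2)\,e^{-\lambda|l|},\qquad -XE=\gamma(E-1).
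$$

Since $\gamma\le\mu$, the function $G_2=G_1-c_1\varepsilon E$ is nonnegative. Define

$$
P_{ij}=q^{-2}\sum_{0\le u,u'\le m-q}\varphi(u)\varphi(u')\,G_2^\vee(u-u')\,[[u<i\le u+q]]\,[[u'<j\le u'+q]].
$$

Let $W_a(u)$ count the occurrences of the letter $a$ in the positions $(u,u+q]$ of $x$. We have $\sum_aW_a(u)=q$, and all these counts equal $1$ for a cyclic string. Hence

$$
\Delta_P(x)=\frac1{2\pi q^2}\sum_a\int_{-\pi}^\pi G_2(\xi)\Big|\sum_u\varphi(u)(W_a(u)-1)e^{\mathrm iu\xi}\Big|^2d\xi\ge0. \tag{21}
$$

The weights of $P$ are given by

$$
\begin{aligned}
q^2w_P(r,s)={}&\varphi(r)\varphi(s-q)G_2^\vee(l-q)+\varphi(r-q)\varphi(s)G_2^\vee(l+q)\\
&-\big(\varphi(r)\varphi(s)+\varphi(r-q)\varphi(s-q)\big)G_2^\vee(l).
\end{aligned}
$$

A shift by at most $q$ changes $\varphi$ by a factor $1+O(q^{-0.49})$. Hence

$$
w_P(r,s)=\varphi(r)\varphi(s)\Big((-XSG_2)^\vee(l)+O\big(q^{-2.49}\max_{|l'-l|\le q}|G_2^\vee(l')|\big)\Big). \tag{22}
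$$

Let $R=A-P$. We have $\sigma-SG_2=N+c_1\varepsilon SE$. Accordingly, write $(-X(\sigma-SG_2))^\vee=v_0+v_1$, where

$$
v_0=(-XN)^\vee-c_1\varepsilon\gamma S^\vee,\qquad v_1=c_1\varepsilon\gamma\,(SE)^\vee.
$$

The function $v_0$ vanishes for $l\ge q$. It satisfies $|v_0|\le q^{-3+o(1)}\varepsilon$, by (17) and the bound $XS\le4/q^2$. The function $v_1(l)$ lies between two positive constant multiples of $\varepsilon q^{-3.3}e^{-\lambda l}$.

For $l\le q^{1.1}$, the errors in (19) and (22) are $O(q^{-3.43}\varepsilon)=o(v_1(l))$. For $l>q^{1.1}$, (20) leaves only the contribution of $E$, whose error in (22) is $O(\varepsilon q^{-3.59}e^{-\lambda l})=o(v_1(l))$. In both ranges,

$$
w_R(r,s)\doteq\varphi(r)\varphi(s)\big(v_0(l)+(1+o(1))\,v_1(l)\big). \tag{23}
$$

*Step 6: conclusion.* The right side of (23) is positive for $l>q$. For a clash with $j-i=d$, we may replace $\varphi(r)\varphi(s)$ by $\varphi(i)^2$ in the terms of $T_R(i,j)$, because $q^{-0.49}|v_0|=o(v_1)$ there. So

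$$
T_R(i,j)\doteq\varphi(i)^2\sum_{l=d+1}^q(l-d)\big(v_0(l)+(1+o(1))\,v_1(l)\big).
$$

With $k=q-d$, summation by parts gives

$$
\sum_{l=d+1}^q(l-d)v_0(l)=N^\vee(d)-c_1\varepsilon\gamma\,\frac{k^3-k}{6q^2}.
$$

This is nonnegative by Lemma IV.4(a), since $\gamma\le q^{-2}$. Thus $T_R(i,j)\ge q^{-4}\varepsilon\,\varphi(i)^2$ up to a negligible error. Apply (7) to $R$, and use (18), (21) and $\varepsilon\ge e^{-40\tau_0/q^2}$. ∎

**Lemma IV.6.** *If $x$ has an intermediate clash, then $\Delta_K(x)>0$.*

*Proof.* Let $\mathcal T$ be the set of centres $t_0$ allowed in Lemma IV.5. Its measure is at most $4\Lambda^2q^2$. Write $\varphi_{t_0}$ for the window centred at $t_0$, and put

$$
\chi(t)=1-(\pi q^3)^{-1/2}\int_{\mathcal T}\varphi_{t_0}(t)^2\,dt_0\in[0,1].
$$

Then

$$
\Delta_K(x)=(\pi q^3)^{-1/2}\int_{\mathcal T}\Delta_{K^{\varphi_{t_0}}}(x)\,dt_0+\int_0^m\chi\,(Q_x-Q_*).
$$

Let $(i,j)$ be an intermediate clash. By Lemma IV.5, the centres within distance $1$ of $i$ contribute at least $e^{-C\Lambda}$ to the first term. The other centres can reduce it only by a negligible amount.

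We split the second integral into three regions.

- Where $\tau(t)\ge\Lambda^2q^2/2$, use $Q_x-Q_*\ge-Q_*$ and (4).
- Where $\tau(t)\le2q^2/\Lambda^2$, use $Q_x-Q_*\ge-\sum_{|u-u'|\ge q}b_ub_{u'}$ and (6).
- Elsewhere, $\mathcal T$ contains all points within $q^2/\Lambda^2$ of $t$, so $\chi(t)$ is negligible.

Each region contributes at least $-e^{-c\Lambda^2}$. Therefore $\Delta_K(x)\ge e^{-C\Lambda}-3e^{-c\Lambda^2}>0$. ∎

### F. Minimal Autocorrelation

**Theorem IV.7.** *There is an absolute constant $q_0$ such that, for every $q\ge q_0$ and every $m\ge1$, the minimizers of $\kappa^2$ on $\Sigma^m$ are exactly the cyclic strings.*

*Proof.* For $m\le q$ this follows from $\mathcal M_{ij}>0$. Let $m>q$, and let $x$ have a clash. If some clash is intermediate, apply Lemma IV.6. If all clashes are shallow, then $\Delta_K(x)>0$ by Lemmas IV.1 and IV.2.

In the remaining case, $x$ has a deep clash and no intermediate one. Let $x'$ agree with $x$ on $(q^2,m-q^2]$, and extend it $q$-periodically towards both ends. The clashes of $x'$ are exactly the deep clashes of $x$. Lemma IV.3 gives $\Delta_K(x')\ge e^{-k/q^2}$, with $k\ge\Lambda q^2$ as defined there.

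We compare the expansions (7) for $x$ and $x'$. The intervals fall into three classes.

- An interval with no deep clash has $\delta_{x'}=0$. The total contribution of these intervals for $x$ is nonnegative, by Lemma IV.2.
- An interval that contains a deep clash and lies in $(q^2,m-q^2]$ contributes equally for both strings.
- Every other interval has an endpoint within $q^2$ of an end, and has length $l\ge k-q^2\ge k/2$. There are at most $2q^2$ such intervals of each length. Their endpoints satisfy $\tau(r),\tau(s)\le2l$, so $|w_K(r,s)|\le Ce^{-cl}$ by (6) and (8).

It follows that

$$
\Delta_K(x)\ge e^{-k/q^2}-Cq^2\sum_{l\ge k/2}l^2e^{-cl}>0.\qquad∎
$$

### G. Entropy

*1) From autocorrelation to entropy.* The next lemma is the $q$-ary form of the reduction in [1], [3]. We include a short proof.

**Lemma IV.8.** *For fixed $q\ge2$ and $m\ge1$, as $n\to\infty$,*

$$
H_n(x)=n\ln q-\frac{m}{2n}\bigg(\frac{q\,\kappa^2(x)}{\binom{2m-1}m}-m\bigg)+O_{q,m}(n^{-3/2}).
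$$

*Proof.* Let $Y$ be uniform on $\Sigma^n$, and put $Z=q^m\omega_x(Y)/\binom nm$. Then $\mathbb EZ=1$, $0\le Z\le q^m$, and $H_n(x)=n\ln q-\mathbb E(Z\ln Z)$.

Changing one letter of $Y$ changes $Z$ by at most $q^mm/n$. The bounded differences inequality therefore gives $\mathbb E|Z-1|^3=O_{q,m}(n^{-3/2})$. On $[0,q^m]$ we have

$$
z\ln z=(z-1)+\tfrac12(z-1)^2+O(|z-1|^3).
$$

Hence $\mathbb E(Z\ln Z)=\frac12\mathbb V(Z)+O_{q,m}(n^{-3/2})$.

To compute the variance, choose two independent uniform $m$-subsets of $[n]$. Disjoint subsets contribute nothing, and the subsets share two or more elements with probability $O_m(n^{-2})$. The probability that they share exactly one element, of rank $i$ in the first and rank $j$ in the second, is

$$
\binom n{2m-1}\mathcal M_{ij}\Big/\binom nm^2=\frac mnK_{ij}+O_m(n^{-2}).
$$

Such a pair contributes the covariance $q[[x_i=x_j]]-1$. Summing over $i,j$ and using $\sum_{i,j}K_{ij}=m$ completes the proof. ∎

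*2) Maximal entropy.* We can now answer the question of Section I.

**Theorem IV.9.** *Let $q\ge q_0$ and $m\ge1$, and let the input be uniform. There is an $n_0(q,m)$ such that, for all $n\ge n_0(q,m)$, the maximizers of $H_n$ on $\Sigma^m$ are exactly the cyclic strings. Their entropy satisfies (1).*

*Proof.* Any two cyclic strings differ by a permutation of the alphabet, so they have the same entropy. Each of the finitely many other strings has strictly larger $\kappa^2$, by Theorem IV.7. By Lemma IV.8, it has strictly smaller entropy for all large $n$.

The bracket in Lemma IV.8 equals $q\int_0^mQ_x$. Substituting (3) and $t=mp$ gives (1). ∎

## V. Concluding Remarks

For a uniform source over any sufficiently large alphabet, we have identified the least informative outputs of every fixed length as the input length grows. The required alphabet size does not depend on the output length.

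Our argument depends on the separation between the scales $q$ and $q^2$, and the value of $q_0$ that it would produce is very large. The theorem should therefore not be read as evidence about small alphabets, including the binary one. Determining the least admissible $q_0$ is the most immediate open question. We also do not know the maximizers for non-uniform letter probabilities, where different letters favour different spacings, or how large $n$ must be before the cyclic strings become optimal.
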